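# Nearly Tight Update Bounds for Ball Vector Machines with Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The ball vector machine (BVM) moves a ball of fixed radius $r$ towards points lying more than $\epsilon r$ outside it, until none remains. In this paper, we count its updates when these points are found by random sampling. Suppose that the $n$ data points fit in a ball of radius $r\sqrt{1-g}$, for a fixed $g>0$. We prove that the expected number of updates is at most $(\ln n\cdot\ln\frac1\epsilon)^{\lfloor 1/g\rfloor}$, up to a power of $\ln\ln(n/\epsilon)$, in any dimension. For $g<1/4$ with $1/g$ not an integer, and for a range of $n$ that includes all positive powers of $1/\epsilon$, we construct data sets showing that this exponent cannot be lowered. If the radius is only assumed to be feasible, the worst case for a fixed sample size is $\Theta(\epsilon^{-1}\ln\min\{n,1/\epsilon\})$. We also show that the multi-scale BVM makes $O(1/\epsilon)$ updates for every feasible radius, which settles a question left open by Tsang, Kocsor and Kwok.

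## 1. Introduction

Many kernel methods can be trained by finding a small ball that encloses the data in feature space. The core vector machine (CVM) (Tsang et al., 2005) does this with the core-set algorithm of Bădoiu and Clarkson (2003), and solves a quadratic program at each iteration. The ball vector machine (BVM) (Tsang et al., 2007) needs no solver. It fixes the radius, picks a *violator* (a point well outside the ball), and shifts the ball until it touches that point. Each update adds at most one support vector, so the number of updates controls the size of the classifier.

This update is due to Panigrahy (2004), who proved that $O(1/\epsilon)$ updates suffice when the radius is optimal and the furthest point is always used. Tsang et al. (2007) allow any violator and obtain $O(1/\epsilon^2)$. For a multi-scale variant they recover $O(1/\epsilon)$ at the optimal radius. For larger radii, which the BVM actually uses, they conjecture a rate between these two. Other solver-free step sizes also give $O(1/\epsilon)$, with furthest points (Clarkson, 2010) or with arbitrary violators (*Minimum enclosing balls in high dimensions*, 2026, Lemma 4.2).

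The advantage of allowing any violator is that one can be found by sampling, as in the CVM. Randomized projection methods of this kind converge linearly under regularity conditions (Leventhal & Lewis, 2010; De Loera et al., 2017; Evron et al., 2023). However, for a fixed sample size, their worst-case guarantees grow linearly with the number of points $n$. To our knowledge, every earlier bound on the number of updates is polynomial in $n$ or in $1/\epsilon$, even when the margin is fixed.

In this paper, we show that the number of updates at a fixed margin is polylogarithmic in both. The exponent is a step function of the slack $g$ in the radius, which for the BVM is the squared normalized margin. Table 1 gives this result together with bounds for the other selection rules.

*Table 1.* Worst-case (expected) number of updates, for large $n$ and $1/\epsilon$ and a fixed sample size. Here $\Lambda=\ln\ln(n/\epsilon)$. In the last column $0<g<1/4$ is fixed. The lower bound for sampling in that column also needs $1/g\notin\mathbb Z$ and $n$ in the range of Proposition 4.

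| violator | any feasible radius | slack at least $g$ |
|---|---|---|
| arbitrary | $\Theta(\epsilon^{-1}\ln\frac1\epsilon)$ | $\Theta(1/\epsilon)$ |
| sampled | $\Theta(\epsilon^{-1}\ln\min\{n,\frac1\epsilon\})$ | $(\ln n\cdot\ln\frac1\epsilon)^{\lfloor1/g\rfloor}\Lambda^{\pm O(1)}$ |
| multi-scale | $O(1/\epsilon)$ | $O(\ln\frac1\epsilon)$ |

The closest phenomenon that we know of concerns the random-edge simplex method. Gärtner et al. (2003) prove a tight bound of order $\log^2n$ for a planar pivoting process, and Milatz (2018) proves a lower bound $\Omega(\log^d n)$ for its $d$-dimensional version. In our setting, $\lfloor1/g\rfloor$ takes the place of the dimension.

Section 2 reviews the BVM. Section 3 bounds its number of updates, Section 4 constructs the hard data sets for sampling, and Section 5 concludes.

## 2. Ball Vector Machine

Let $\mathcal S$ consist of $n$ points in a Hilbert space, with repetitions allowed. Let $B(\mathbf c^*,R^*)$ be its minimum enclosing ball. A radius $r\ge R^*$ is given, and we rescale so that $r=1$. The *violation* of $\mathbf z$ at $\mathbf c$ is $\|\mathbf c-\mathbf z\|-1$, and $\mathbf z$ is a *violator* if this exceeds $\epsilon$. Throughout, $n\ge4$ and $\epsilon\le1/4$.

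**Algorithm 1** (Tsang et al., 2007, Algorithm 2).

1. Let $\mathbf c_0$ be a given point of $\mathcal S$, and set $t=0$.
2. Stop if there is no violator at $\mathbf c_t$. Otherwise, choose one, $\mathbf z_t$, with violation $s_t$.
3. Set $\mathbf c_{t+1}=(\mathbf c_t+s_t\mathbf z_t)/(1+s_t)$, increase $t$, and repeat from Step 2.

The *multi-scale* algorithm (their Algorithm 3) takes $\epsilon=2^{-M}$. It runs Algorithm 1 with tolerances $2^{-1},\dots,2^{-M}$, each phase starting where the previous one ended.

**Definition 1.** (**Sampling rule**) *Fix an integer $b\ge1$. In Step 2, draw batches of $b$ independent uniform points of $\mathcal S$ until a batch contains a violator. Let $\mathbf z_t$ be a furthest point of that batch.*

For $b=1$, this gives a uniformly random violator. The CVM uses $b=59$, following Smola and Schölkopf (2000). We count updates rather than draws, and the algorithm runs until no violator remains.

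**Definition 2.** (**Slack**) *The slack of the problem is $1-(R^*)^2$.*

In the BVM, the kernel has a constant diagonal and $r$ is the common norm of the feature vectors. The points are therefore unit vectors. By duality, the slack is then the squared distance from the origin to their convex hull, which is the squared maximum margin. The final center satisfies $\langle\mathbf c,\mathbf z\rangle\ge(\|\mathbf c\|^2-3\epsilon)/2$ for all $\mathbf z\in\mathcal S$. It therefore separates the feature vectors from the origin once $3\epsilon$ is below the slack.

We use three standard facts. First, the centers stay in the convex hull of $\mathcal S$, so all violations are at most 1. Second, Step 3 projects $\mathbf c_t$ onto $B(\mathbf z_t,1)$, so

$$\|\mathbf c_{t+1}-\mathbf y\|^2\le\|\mathbf c_t-\mathbf y\|^2-s_t^2\qquad\text{for all }\mathbf y\in B(\mathbf z_t,1).\tag{1}$$

Third, $\mathbf c^*$ is a convex combination of points at distance $R^*$ from it, so for every $\mathbf c$,

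$$\max_{\mathbf z\in\mathcal S}\|\mathbf c-\mathbf z\|^2\ge (R^*)^2+\|\mathbf c-\mathbf c^*\|^2.\tag{2}$$

## 3. Bounding the Number of Updates

In this section the slack is at least $g$, where $0\le g<1$. Section 3.1 treats arbitrary violators and Section 3.2 the multi-scale algorithm. The main upper bound is in Section 3.3.

### 3.1. Arbitrary Violators

Let $\delta_t=\|\mathbf c_t-\mathbf c^*\|$ and $\Phi_t=\delta_t^2+g$, so that $g\le\Phi_t\le1$. The earlier analyses of Algorithm 1 use (1) with $\mathbf y=\mathbf c^*$. The curvature of the ball gives an additional contraction.

**Lemma 1.** *$\Phi_{t+1}\le(\Phi_t-s_t^2)/(1+s_t)$, with equality if $\|\mathbf z_t-\mathbf c^*\|^2=1-g$.*

*Proof.* Since $\|\mathbf c_t-\mathbf z_t\|=1+s_t$, the usual identity for the squared norm of a convex combination gives

$$\delta_{t+1}^2=\frac{\delta_t^2+s_t\|\mathbf z_t-\mathbf c^*\|^2}{1+s_t}-s_t.$$

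Substitute $\|\mathbf z_t-\mathbf c^*\|^2\le1-g$ and add $g$. □

Consequently, for $0\le\theta\le s_t$,

$$\Phi_{t+1}+\theta\le\frac{\Phi_t+\theta}{1+s_t}\le\frac{\Phi_t+\theta}{1+\theta}.\tag{3}$$

**Proposition 1.** *Algorithm 1 makes at most $\log_{1+\epsilon}\frac{1+\epsilon}{g+\epsilon}$ updates. For every $\theta>\epsilon$, some run on a planar set with slack $g$ makes at least $\log_{1+\theta}\frac{1+\theta}{(g+\theta)(1+g+\theta)}$ updates.*

*Proof.* The upper bound follows from (3). For the lower bound, start on a circle of radius $R=\sqrt{1-g}$ about $\mathbf c^*$, and always choose a point of the circle with violation exactly $\theta$. Then $\Phi_t+\theta=(1+\theta)^{1-t}$. The distances from $\mathbf c_t$ to the circle fill $[R-\delta_t,R+\delta_t]$. The choice is therefore possible until $\delta_t<1+\theta-R\le g+\theta$, at which time $\Phi_t+\theta<(g+\theta)(1+g+\theta)$. Let $\mathcal S$ consist of the chosen points, the starting point and its antipode. □

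For $g=0$ and $\theta\downarrow\epsilon$, the two bounds differ by one update. Slowly rotating constraints were also used by Evron et al. (2023), to study forgetting under halfspace projections.

### 3.2. The Multi-Scale Algorithm

**Proposition 2.** *For every $r\ge R^*$ and every choice of violators, the multi-scale algorithm makes at most $6/\epsilon$ updates. If $g>0$, it also makes at most $(128/g)\log_2(1/\epsilon)$ updates.*

*Proof.* We may take $g$ to be the exact slack. The phase with tolerance $\theta\le1/2$ starts at a center $\mathbf c$ with $\|\mathbf c-\mathbf z\|^2\le(1+2\theta)^2\le1+8\theta$ for all $\mathbf z$. By (2), $\|\mathbf c-\mathbf c^*\|^2\le g+8\theta$. Thus $\Phi+\theta$ starts at no more than $9(g+\theta)$, and it never falls below $g+\theta$. By (3), the phase has at most $\ln9/\ln(1+\theta)\le3/\theta$ updates. Summing over the phases gives $6/\epsilon$.

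A phase with $\theta>g/8$ therefore has at most $24/g$ updates. For $\theta\le g/8$, let $\alpha=8\theta/g$ and $\mathbf y=(1-\alpha)\mathbf c+\alpha\mathbf c^*$. By convexity, $\|\mathbf y-\mathbf z\|^2\le1+8\theta-\alpha g=1$ for all $\mathbf z$. Also, $\|\mathbf c-\mathbf y\|^2\le2g\alpha^2=128\theta^2/g$. By (1), the phase has at most $128/g$ updates. □

The better end of the range conjectured by Tsang et al. (2007) thus holds. The second part of the proof is the classical error bound from an interior point (Gubin et al., 1967).

### 3.3. Sampled Violators

**Proposition 3.** *Fix $0<g<1$ and let $m=\lfloor1/g\rfloor$. If the slack is at least $g$, the expected number of updates under the sampling rule is*

$$O\Big(\big(\Lambda\cdot\ln n\cdot\ln\tfrac1\epsilon\big)^m\Big),\qquad\Lambda=\ln\ln(n/\epsilon).$$

*The implied constant depends only on $g$.*

The idea is that a long stretch of the run contains a shorter stretch whose steps have almost no positive component along the motion that preceded it. Repeating this produces many directions that are nearly orthogonal or obtuse to each other. The slack leaves room for only $m$ of them.

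#### 3.3.1. The Directions Lie in a Cone

Let $\mathbf d_t$ be the unit vector from $\mathbf c_t$ towards $\mathbf z_t$, so that $\mathbf c_{t+1}=\mathbf c_t+s_t\mathbf d_t$. A *window* $I$ is a set of consecutive update times, and its *path length* is $L(I)=\sum_{t\in I}s_t$. Lemma 1 gives $\prod_t(1+s_t)\le1/g$. Since $s_t\le1$, the whole run has path length at most $\log_2(1/g)$.

Fix $\gamma>0$ with $1/(m+1)<\gamma^2<g$, and put

$$\eta=\gamma^2-\frac1{m+1},\qquad L_0=\frac{g(\sqrt g-\gamma)}4.$$

**Lemma 2.** *If $L(I)\le L_0$, the convex hull of $\{\mathbf d_t:t\in I\}$ does not contain vectors $\mathbf v_1,\dots,\mathbf v_{m+1}$ with $\langle\mathbf v_i,\mathbf v_j\rangle\le\eta$ for all $i\ne j$.*

*Proof.* Let $D=1+s_t$. The triangle inequality gives $\delta_t\ge D-R^*\ge g/2$. Put $\mathbf e_t=(\mathbf c^*-\mathbf c_t)/\delta_t$. By the cosine law and the AM–GM inequality,

$$\langle\mathbf d_t,\mathbf e_t\rangle\ge\frac{D^2-(R^*)^2+\delta_t^2}{2D\delta_t}\ge\sqrt{1-(R^*/D)^2}\ge\sqrt g.$$

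Let $\mathbf e$ be the value of $\mathbf e_t$ at the start of $I$. For $t\in I$ we have $\|\mathbf e_t-\mathbf e\|\le2L_0/(g/2)=\sqrt g-\gamma$, so $\langle\mathbf d_t,\mathbf e\rangle\ge\gamma$. If the $\mathbf v_i$ existed, their mean $\bar{\mathbf v}$ would satisfy

$$\gamma^2\le\|\bar{\mathbf v}\|^2\le\frac{1+m\eta}{m+1}<\gamma^2.\qquad\square$$

#### 3.3.2. A Property of Random Runs

Let $\mu$ be the uniform distribution on batches. For a batch $X$, let $f_X(\mathbf c)$ be the largest violation of its points, which is a 1-Lipschitz function of $\mathbf c$. Let $V_t=\{X:f_X(\mathbf c_t)>\epsilon\}$. Before termination $\mu(V_t)\ge1/n$, and the accepted batch $X_t$ has conditional distribution $\mu(\cdot\mid V_t)$. For every $\mathbf c$,

$$f_{X_t}(\mathbf c)\ge\langle\mathbf z_t-\mathbf c,\mathbf d_t\rangle-1=s_t+\langle\mathbf c_t-\mathbf c,\mathbf d_t\rangle.\tag{4}$$

For a positive integer $\lambda$ to be chosen, set

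$$k=\lceil6/\eta\rceil+1,\qquad Z=\big\lceil(1+\log_2n)(1+\log_2\tfrac1\epsilon)\big\rceil,$$
$$Q=kZ(9\lambda+1),\qquad T_0=\lceil\log_2(1/g)/L_0\rceil\,Q^m.$$

Consider a time $t_1<T_0$, a scale $h=2^{-j}$ with integer $1\le j\le1+\log_2(1/\epsilon)$, and an interval of times $I\subseteq[t_1,T_0)$. The set

$$H(t_1,h)=\{X:f_X(\mathbf c_{t_1})>4h\}$$

is determined before $X_{t_1}$ is drawn. Let $Y$ count the times $t\in I$ with $X_t\in H(t_1,h)$. Let $\Pi$ be the sum over $I$ of the corresponding conditional probabilities, $\mu(H(t_1,h)\cap V_t)/\mu(V_t)$. Times after termination contribute zero to both.

An indicator $\xi$ with mean $\pi$ satisfies $\mathbb Ee^{\xi}\le e^{2\pi}$ and $\mathbb Ee^{-\xi}\le e^{-\pi/2}$. Successive conditioning shows that $e^{Y-2\Pi}$ and $e^{\Pi/2-Y}$ have mean at most 1. Hence

$$\Pi/2-\lambda\le Y\le2\Pi+\lambda\tag{5}$$

except with probability $2e^{-\lambda}$.

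Call a run *regular* if (5) holds for all choices of $t_1$, $h$ and $I$. There are at most $T_0^3Z$ choices, and $\ln(T_0^3Z)=O(\Lambda+\ln\lambda)$. We can therefore fix $\lambda=O(\Lambda)$ so that a run is regular with probability at least $1/2$.

#### 3.3.3. Passing to a Shorter Window

**Lemma 3.** *In a regular run, let $I\subseteq[0,T_0)$ be a window of $Q\ell$ updates with $L(I)\le1$, where $\ell$ is a positive integer. There are a vector $\mathbf v\in\operatorname{conv}\{\mathbf d_t:t\in I\}$ and a window $I'\subseteq I$ of $\ell$ updates such that $\langle\mathbf d_t,\mathbf v\rangle\le\eta$ for all $t\in I'$.*

*Proof.* Cut $I$ into $kZ$ blocks of $(9\lambda+1)\ell$ updates each. For a block $A$, let $\tau(A)=\sum_{t\in A}1/\mu(V_t)$. We have $L(A)\in(\epsilon,1]$ and $\tau(A)/|A|\in[1,n]$. Sorting both quantities into dyadic intervals gives at most $Z$ classes. So there are $k$ blocks whose path lengths lie in one interval $(h,2h]$ and whose values of $\tau$ agree within a factor of 2.

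Let $A$ be the first of these blocks and $A'$ the last, with starting times $t_1$ and $t_2$. Write $H=H(t_1,h)$, and define

$$\mathbf v=\frac{\mathbf c_{t_2}-\mathbf c_{t_1}}{L([t_1,t_2))}.$$

This is a convex combination of the $\mathbf d_t$, and its denominator exceeds $(k-1)h$.

We first show that $H$ has small measure. For $t\in A$ we have $\|\mathbf c_t-\mathbf c_{t_1}\|\le2h$, so every $X\in H$ satisfies $f_X(\mathbf c_t)>2h\ge s_t>\epsilon$. Therefore $H\subseteq V_t$ and $X_t\notin H$. Applying (5) on $A$, where $Y=0$ and $\Pi=\mu(H)\tau(A)$, gives $\mu(H)\tau(A)\le2\lambda$.

On $A'$ it follows that $\Pi\le\mu(H)\tau(A')\le4\lambda$. By (5), at most $9\lambda$ times in $A'$ have $X_t\in H$. Cut $A'$ into $9\lambda+1$ windows of $\ell$ updates, and let $I'$ be one that contains no such time.

Finally, suppose that $t\in A'$ and $\langle\mathbf d_t,\mathbf v\rangle>\eta$. By (4),

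$$f_{X_t}(\mathbf c_{t_1})\ge\langle\mathbf c_{t_2}-\mathbf c_{t_1},\mathbf d_t\rangle-\|\mathbf c_t-\mathbf c_{t_2}\|>\eta(k-1)h-2h\ge4h.$$

Thus $X_t\in H$, and so $t\notin I'$. □

*Proof of Proposition 3.* Suppose that a regular run makes at least $T_0$ updates. By the bound on the total path length, some window $I_0\subseteq[0,T_0)$ of $Q^m$ updates has $L(I_0)\le L_0$.

Applying Lemma 3 repeatedly gives windows $I_0\supseteq\dots\supseteq I_m$ with $|I_i|=Q^{m-i}$. It also gives vectors $\mathbf v_i\in\operatorname{conv}\{\mathbf d_t:t\in I_{i-1}\}$ with $\langle\mathbf d_t,\mathbf v_i\rangle\le\eta$ on $I_i$. Let $\mathbf v_{m+1}$ be the single direction in $I_m$. For $j>i$, the vector $\mathbf v_j$ is a convex combination of directions in $I_i$, so $\langle\mathbf v_i,\mathbf v_j\rangle\le\eta$. This contradicts Lemma 2.

The algorithm thus stops within $T_0$ updates with probability at least $1/2$. The argument applies from any center in the convex hull of $\mathcal S$, so the expected number of updates is at most $2T_0$. □

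The proof extends to projections onto any $n$ closed convex sets, with violations measured by distance. Suppose that their intersection contains $B(\mathbf o,\rho)$ and that $\|\mathbf c_0-\mathbf o\|\le1$. With $\delta_t=\|\mathbf c_t-\mathbf o\|$, each update satisfies $\langle\mathbf d_t,\mathbf o-\mathbf c_t\rangle\ge\rho+s_t$. Hence $\rho\le\delta_t\le1$ and $\delta_{t+1}^2\le\delta_t^2-2\rho s_t$, which supply the cone and the path length bound. The bound in (4) is the subgradient inequality. Proposition 3 therefore holds with $m=\lfloor1/\rho^2\rfloor$.

## 4. Hard Data Sets

Both constructions below lie on a sphere of radius $r=1$. After a translation they consist of unit vectors, so they apply to the BVM's own choice of radius.

### 4.1. Fixed Slack

**Proposition 4.** *Fix $b$ and $0<g<1/4$, and let $m$ be the largest integer strictly below $1/g$. There is a constant $C$ such that the following holds for all sufficiently small $\epsilon$ and all $n$ with*

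$$(\ln\tfrac1\epsilon)^C\le n\le\exp\big(\epsilon^{-1/(10m)}\big).$$

*There are $n$ unit vectors with slack at least $g$, and a starting point among them, for which the expected number of updates under the sampling rule is*

$$\Omega\Big(\big(\Lambda^{-1}\cdot\ln n\cdot\ln\tfrac1\epsilon\big)^m\Big).$$

When $1/g$ is not an integer, this is the same $m$ as in Proposition 3. For example, with $n=\lceil1/\epsilon\rceil$ the worst case is $(\ln\frac1\epsilon)^{2\lfloor1/g\rfloor+o(1)}$.

The construction has $m$ levels, which behave like the digits of a counter. Each level contains $J$ groups of points, and satisfying a group takes at least $K$ sizeable updates. Each of these updates resets the level below.

*Proof.* **The points.** Note that $m\ge4$. Put $\nu=(1/m-g)/2$ and $G=g+\nu<1/4$, and let

$$W=\big\lceil20b(\ln n\cdot\ln\tfrac1\epsilon)^{2m}\big\rceil,\quad J=\Big\lfloor\frac{\ln n}{4m\ln W}\Big\rfloor,\quad K=\Big\lfloor\frac{\ln(1/\epsilon)}{8m\ln(4/\nu)}\Big\rfloor.$$

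For a suitable $C$ we have $1\le J\le\epsilon^{-1/(10m)}$ and $J=\Theta(\ln n/\Lambda)$. Set $T=(JK)^m$, so that $W\ge20bT^2$. Set $\Delta_i=\epsilon^{1-i/(4m)}$ for $0\le i\le m$, so that $J\Delta_m\le\epsilon^{2/3}$.

Choose $\mathbf u_1,\dots,\mathbf u_m$ with $\|\mathbf u_i\|^2=1-\nu$ and $\langle\mathbf u_i,\mathbf u_l\rangle=-\nu$ for $i\ne l$. These exist because $\nu<1/m$. Their mean $\mathbf o$ satisfies $\langle\mathbf o,\mathbf u_i\rangle=\|\mathbf o\|^2=G$.

For $1\le i\le m$ and $1\le j\le J$, *group* $(i,j)$, at *level* $i$, consists of $W$ points

$$\mathbf z=\mathbf u_i+\beta\mathbf o+\sqrt{\nu+\beta(2-\beta)G}\;\mathbf e_{\mathbf z},\qquad\beta=\frac{j\Delta_i}{2G}.$$

We add a point $\mathbf q=\mathbf o+\sqrt{1-G}\,\mathbf e_{\mathbf q}$ and the starting point $\mathbf p=-(1-4G)\mathbf q$. All the vectors $\mathbf e$ are orthonormal and orthogonal to the $\mathbf u_i$.

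A point of group $(i,j)$ has $\|\mathbf z\|^2=1+2j\Delta_i$ and $\langle\mathbf z,\mathbf o\rangle=(1+\beta)G$. Hence

$$\|\mathbf z-2\mathbf o\|=1,\qquad\|\mathbf z-\mathbf o\|^2=1-G+j\Delta_i\le1-g.$$

Since $\|\mathbf q\|=1$ and $\langle\mathbf q,\mathbf o\rangle=G$, the points $\mathbf p$ and $\mathbf q$ are also at distance 1 from $2\mathbf o$ and within $\sqrt{1-G}$ of $\mathbf o$. So the data lie on a unit sphere and have slack at least $g$.

**An ideal run.** For now, give every group an unlimited supply of points. The ideal run first uses $\mathbf q$, which moves the center from $\mathbf p$ to $\mathbf 0$. It then always takes an unused point from the lexicographically first group that contains a violator.

The center remains a convex combination of $\mathbf 0$ and the group points used so far. Thus the unused points of a group are equidistant from it, and the used ones are no further away. The rule is therefore well defined, and the run is finite by Proposition 1.

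The point $\mathbf y=(2J\Delta_m/G)\mathbf o$ is within distance 1 of every group point. By (1), $\|\mathbf c\|\le2\|\mathbf y\|=O(\epsilon^{2/3})$ from the first update onwards. Neither $\mathbf p$ nor $\mathbf q$ is a violator during this time, because $\|\mathbf p\|=1-4G$ and $\langle\mathbf c,\mathbf q\rangle\ge0$.

Write $x_i=\langle\mathbf c,\mathbf u_i\rangle$. An unused point of group $(i,j)$ has violation

$$s=j\Delta_i-x_i+O(\epsilon^{4/3}).\tag{6}$$

Updating on it changes each $x_l$ by $s\langle\mathbf u_i,\mathbf u_l\rangle+O(\epsilon^{4/3})$. Since $s>\epsilon$, the new values satisfy

$$x_i'\le j\Delta_i-\nu s/2,\qquad x_l'\le x_l-\nu s/2\quad(l\ne i).\tag{7}$$

In particular, only updates at level $i$ increase $x_i$, and $x_i\le J\Delta_i$ at all times.

**Counting its updates.** A *sweep* of level $i$ starts at a time when $x_i\le0$. It ends just before the next update at a level above $i$, or at termination. We claim that it contains at least $(JK)^i$ updates.

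Let $\theta_k=\Delta_i(\nu/4)^k$ for $1\le k\le K$. By the choice of $K$, we have $\theta_K\ge\Delta_{i-1}\epsilon^{-1/(8m)}$, which is much larger than $\epsilon$. Fix $j$ and consider the gap $j\Delta_i-x_i$. It is at least $\Delta_i$ at the start of the sweep. At the end, level $i$ has no violator, so the gap is at most $2\epsilon$ by (6).

Consider the first update of the sweep that takes this gap below $\theta_k$. It increases $x_i$, so it uses some group $(i,j')$. Group $(i,j)$ contains a violator just before the update, so $j'\le j$. If $j'<j$, then (7) would leave the gap above $\Delta_i$. Therefore $j'=j$.

By (6), this update has $s\ge\theta_k/2$. By (7), it leaves a gap of at least $\nu\theta_k/4$, so it does not cross the next threshold. Different pairs $(j,k)$ thus give different updates. This proves the claim for $i=1$.

For $i>1$, each of these $JK$ updates lowers $x_{i-1}$ by at least $\nu\theta_K/4\ge J\Delta_{i-1}$. It therefore starts a sweep of level $i-1$. These sweeps are disjoint and lie within the sweep of level $i$, so the claim follows by induction. The run from $\mathbf 0$ is a sweep of level $m$, and so has at least $T$ updates.

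**Sampling follows the ideal run.** Return to $W$ distinct points per group. Taking the groups in lexicographic order, repeat each of their points $W^{mJ-1},W^{mJ-2},\dots,1$ times, respectively. Repeat $\mathbf q$ a total of $W^{mJ+1}$ times. This uses at most $2W^{mJ+1}<n$ points, and we fill the remaining places with copies of $\mathbf p$.

Suppose that the sampled run has followed the ideal rule for at most $T$ updates. Counting multiplicities, let $E$ be the set of violators that the ideal rule permits next, and $E'$ the set of other violators. The accepted batch meets $E'$ with probability at most $b|E'|/|E|$.

If the points of the first violated group have multiplicity $w$, then $|E|\ge(W-T)w$ and $|E'|\le(T+2)w$. For the initial update, $|E'|/|E|\le2/W$. The probability of any departure from the ideal rule in the first $T+1$ updates is therefore at most

$$\frac{b(T+1)(T+2)}{W-T}\le\frac12.$$

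Hence the expected number of updates is at least $T/2$. □

### 4.2. No Slack

Without slack, sampling does not remove the logarithm in Proposition 1 once $n$ is a power of $1/\epsilon$.

**Proposition 5.** *Fix $b$, and let $n$ and $1/\epsilon$ be sufficiently large. Over all sets of $n$ points, starting points and radii $r\ge R^*$, the worst-case expected number of updates under the sampling rule is $\Theta(\epsilon^{-1}\ln\min\{n,1/\epsilon\})$. The lower bound needs only six distinct unit vectors in $\mathbb R^5$, with $r=R^*=1$.*

*Proof.* **Upper bound.** By Proposition 1 we may assume $n\le1/\epsilon$. Let $g$ be the exact slack. While $\Phi_t>4g+n\epsilon$, inequality (2) shows that the furthest point has violation at least $\Phi_t/6$. By Lemma 1, using that point increases $1/\Phi_t$ by at least $1/36$, and no update decreases it.

Each update uses a furthest point with probability at least $1/n$. So this stage has at most $n(1+36/(n\epsilon))=O(1/\epsilon)$ updates in expectation. By (3), at most $\log_{1+\epsilon}(n+4)$ updates follow.

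**The points.** Let $k=\min\{n,\epsilon^{-1/3}\}$, $\alpha=k^{-1/2}$ and $\chi=1-k\epsilon/2$. In an orthonormal basis, define

$$\mathbf h_\pm=\alpha\mathbf e_1\pm\sqrt{1-\alpha^2}\,\mathbf e_2,\qquad\mathbf l_\pm=-\alpha\mathbf e_1\pm\sqrt{1-\alpha^2}\,\mathbf e_3,$$
$$\mathbf p=\chi\mathbf e_4+\sqrt{1-\chi^2}\,\mathbf e_5,\qquad\mathbf q=-\chi\mathbf e_4+\sqrt{1-\chi^2}\,\mathbf e_5.$$

Take $\lfloor n/4\rfloor$ copies of $\mathbf q$ and of each *heavy* point $\mathbf h_\pm$. Take one copy of each *light* point $\mathbf l_\pm$. The remaining points are copies of the starting point $\mathbf p$. The four heavy and light points sum to zero, so $\mathbf c^*=\mathbf 0$ and $R^*=1$.

With probability at least $1/5$, the first update uses the furthest point $\mathbf q$. We condition on this event and restart the clock. Now $\mathbf c_0$ lies in the span of $\mathbf e_4,\mathbf e_5$, with $\|\mathbf c_0\|^2=k\epsilon$.

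Put $N_t=\prod_{i<t}(1+s_i)$, $\mathbf U_t=N_t\mathbf c_t$ and $\ell_t=N_t\|\mathbf c_t\|^2/2$. Then

$$\mathbf U_{t+1}=\mathbf U_t+N_ts_t\mathbf z_t,\qquad\|\mathbf c_t-\mathbf z\|^2-1=\frac{2(\ell_t-\langle\mathbf U_t,\mathbf z\rangle)}{N_t}.\tag{8}$$

In particular, $\langle\mathbf U_{t+1},\mathbf z_t\rangle=\ell_{t+1}$. By Lemma 1, $\ell_t$ is nonincreasing. Heavy and light updates leave the inner products of $\mathbf U_t$ with $\mathbf p$ and $\mathbf q$ unchanged, so these two points never become violators.

The heavy and light points have pairwise nonpositive inner products. For each of them, $\langle\mathbf U_t,\mathbf z\rangle$ therefore increases only at its own updates, and stays at most $\ell_0$. These four numbers sum to zero, so each is at least $-3\ell_0$. Hence

$$s_t\le N_ts_t\le4\ell_0=2k\epsilon.\tag{9}$$

**Heavy updates cover a long path.** Let $L=\sum_ts_t$, and let $L_h$ be the part due to heavy updates. The component of $\mathbf c_t$ in the span of $\mathbf e_4,\mathbf e_5$ has squared norm $k\epsilon/N_t^2$. At termination, (2) gives $\|\mathbf c_t\|^2\le3\epsilon$. Thus $L\ge\ln N_t\ge\frac12\ln(k/3)$.

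The coordinate $x_t=\langle\mathbf c_t,\mathbf e_1\rangle$ satisfies $x_0=0$, $|x_t|\le\sqrt{k\epsilon}$ and $\pm\alpha s_t=x_{t+1}-x_t+s_tx_{t+1}$, with the plus sign for heavy updates. Summing gives $|2L_h-L|\le k\sqrt\epsilon\,(1+L)\le\epsilon^{1/6}(1+L)$. For large $k$, it follows that $L_h\ge L/3$.

**Heavy updates are short on average.** Let $D_t$ be the distance from $\mathbf U_t$ to $\{\mathbf U:\langle\mathbf U,\mathbf h_\pm\rangle\ge\ell_t\}$, divided by $N_t$. This set grows with $t$. Let $\sigma_t$ be the positive part of the larger heavy violation. Moving along $\mathbf e_1$ and using (8) gives $\alpha D_t\le3\sigma_t/2$ and $D_0^2\le\ell_0^2/\alpha^2\le\epsilon$.

A heavy update projects $\mathbf U_t$ onto a halfspace containing the set, so $D_{t+1}^2\le D_t^2-s_t^2$. A light point has a component of norm $\alpha$ in the span of $\mathbf h_\pm$. By (9), a light update therefore gives

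$$D_{t+1}^2\le(D_t+\alpha s_t)^2\le D_t^2+(3\sigma_t+2\epsilon)s_t.$$

Summing over the run and using (9) again,

$$\sum_{\text{heavy}}s_t^2\le\epsilon+5\epsilon L+6k\epsilon\sum_{\text{light},\ \sigma_t>\epsilon}\sigma_t.$$

A batch contains a light point with probability at most $2b/n$. It consists entirely of a given heavy point with probability at least $5^{-b}$. So when $\sigma_t>\epsilon$, a light update is at most $O(1/n)$ times as likely as a heavy update of length $\sigma_t$. The last sum thus has expectation $O(\mathbb EL_h/n)$. Since $k\le n$, we obtain $\mathbb E\sum_{\text{heavy}}s_t^2=O(\epsilon\,\mathbb EL)$.

By the Cauchy–Schwarz inequality, the expected number of heavy updates is at least

$$\frac{(\mathbb EL_h)^2}{\mathbb E\sum_{\text{heavy}}s_t^2}=\Omega(\mathbb EL/\epsilon)=\Omega(\epsilon^{-1}\ln k).\qquad\square$$

## 5. Conclusion

At a fixed slack $g$, the three ways of choosing violators behave very differently. Arbitrary choices can cost $\Theta(1/\epsilon)$ updates, while the multi-scale schedule costs $O(\ln\frac1\epsilon)$. Sampling costs at most $(\ln n\cdot\ln\frac1\epsilon)^{\lfloor1/g\rfloor}$ up to a power of $\ln\ln(n/\epsilon)$, and the exponent is sharp for $g<1/4$ with $1/g$ not an integer. The multi-scale schedule thus gives a worst-case gain that sampling alone cannot provide.

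These results concern the BVM's projection update, and the lower bounds use specially constructed feature vectors. The bound in Proposition 3 improves on Proposition 1 only when $\epsilon$ is very small compared with $g$. The exact power of $\ln\ln(n/\epsilon)$, and the exponent when $1/g$ is an integer, remain open.
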